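\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,stmaryrd,fullpage,hyperref}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\emp}[1]{\llbracket #1\rrbracket_n}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Zeros and exponential profiles of polynomials:\\ Real powers of the coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jalowy, Kabluchko and Marynych compute the limiting zero distribution of polynomials with nonpositive zeros from the exponential profile of their coefficients. We show that their rule remains valid after the coefficients are raised to a fixed real power $\gamma\ge2$, with no assumption on the zeros of the new polynomials. This range is sharp: for $\gamma>0$, the rule holds for all such sequences exactly when $\gamma=1$ or $\gamma\ge 2$.

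For $\gamma>2$ we also count the zeros in every disk centered at the origin, up to an error depending only on $\gamma$. At radii where an explicit variance is large, the zeros are negative and simple, and we locate each of them. Examples include the real powers of the Stirling, Touchard, Fubini, Eulerian, Narayana and Laguerre coefficients.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $P_n(x)=\sum_{k=0}^n a_{k:n}x^k$ be polynomials whose coefficients behave like $\exp(ng(k/n))$. If all their zeros are nonpositive, the profile $g$ determines the limiting zero distribution. This principle is proved in \cite{JKM1} and applied to many classical families in \cite{JKM2}; see \cite{VFO,AFPU} for earlier versions. The hypothesis on the zeros cannot simply be dropped, and it is often harder to verify than the profile. Here we extend the principle to the \emph{Hadamard powers}
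\[
P_n^{[\gamma]}(x):=\sum_{k=0}^n a_{k:n}^{\gamma}x^k
\]
of an arbitrary sequence to which it applies, for every real $\gamma\ge2$. We also show that the extension is false for every $\gamma\in(0,2)\setminus\{1\}$.

Integer powers are real-rooted by a theorem of Mal\'o \cite{Malo}. Fisk \cite{Fisk} asked whether the same holds for all real $\gamma\geq1$. Wang and Zhang \cite{WZ} gave a counterexample and proved real-rootedness above a threshold that depends on the degree. The closest earlier work concerns the single sequence $P_n(x)=(1+x)^n$. The limiting zero distribution of its powers is found in \cite[Theorem 4.7]{JKM2} for integer $\gamma\ge2$. Kabluchko and Marynych \cite{KM} extended this to real $\gamma\ge2$ by proving the real-rootedness conjectured in \cite[Remark 4.8]{JKM2}. Their proof uses a recurrence specific to these coefficients. Ours applies to every sequence and does not go through real-rootedness of the powers.

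\section{A short recap on zeros and profiles}

\subsection{Definitions}
Let $\cP$ be the set of nonzero polynomials with nonnegative coefficients and only nonpositive zeros. For a polynomial $Q\not\equiv0$ of degree at most $n$, put
\[
\emp{Q}:=\frac1n\sum_{z:\,Q(z)=0}\delta_z+\frac{n-\deg Q}{n}\,\delta_\infty ,
\]
where zeros are counted with multiplicity. Weak convergence is understood on the Riemann sphere, which contains $[-\infty,0]$ as a closed arc. A polynomial indexed by $n$ always has degree at most $n$.

A sequence $(P_n)$ with nonnegative coefficients has the \emph{exponential profile} $g:(\underline m,\overline m)\to\R$, where $0\le\underline m<\overline m\le1$, if $\frac1n\log a_{\lfloor\alpha n\rfloor:n}$ tends to $g(\alpha)$ for $\alpha\in(\underline m,\overline m)$ and to $-\infty$ for $\alpha\in[0,1]\setminus[\underline m,\overline m]$. We write $M_g:=\sup g$.

The \emph{Cauchy transform} and the \emph{normalized logarithmic potential} of a probability measure $\mu$ on $[-\infty,0]$ are
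\[
G_\mu(t):=\int_{(-\infty,0]}\frac{\mu(\dd x)}{t-x},\qquad
\Psi_\mu(t):=\int_{(-\infty,0]}\log\left|\frac{t-x}{1-x}\right|\mu(\dd x).
\]
Powers and arguments are principal values unless stated otherwise.

\subsection{Known theorems}

\begin{theorem}[{\cite[Theorems 2.2 and 2.4]{JKM1}}]\label{thm:JKM}
Let $P_n\in\cP$ for all large $n$.
\begin{enumerate}
\item[(a)] If $(P_n)$ has a profile $g$, then $\emp{P_n}$ converges weakly to a probability measure $\mu$ on $[-\infty,0]$. The function $t\mapsto tG_\mu(t)$, $t>0$, is the inverse of $\alpha\mapsto\ee^{-g'(\alpha)}$. Moreover, $\mu(\{0\})=\underline m$, $\mu(\{-\infty\})=1-\overline m$ and $\frac1n\log P_n(1)\to M_g$.
\item[(b)] If $\emp{P_n}\to\mu$ weakly and $\mu((-\infty,0))>0$, then $(P_n/P_n(1))$ has a profile.
\end{enumerate}
\end{theorem}

In the setting of (a), weak convergence gives
\begin{equation}\label{eq:pot}
\tfrac1n\log|P_n(t)|\longrightarrow M_g+\Psi_\mu(t),\qquad t\in\C\setminus(-\infty,0].
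\end{equation}
We shall also use Mal\'o's theorem \cite{Malo}: if $\sum a_kx^k$ and $\sum b_kx^k$ lie in $\cP$, then their Hadamard product $\sum a_kb_kx^k$ lies in $\cP$ or vanishes identically.

\section{Overview of the results}

The sequence $(P_n^{[\gamma]})$ has the profile $\gamma g$. Our main result says that for $\gamma\ge2$ this profile determines the zeros by the same rule as in Theorem~\ref{thm:JKM}(a).

\begin{theorem}\label{thm:main}
Let the polynomials $P_n\in\cP$ have a profile $g$, let $\mu$ be their limiting zero distribution, and fix a real $\gamma\ge2$. Then $\emp{P_n^{[\gamma]}}$ converges weakly to a probability measure $\nu=\mu^{[\gamma]}$ on $[-\infty,0]$. It has the same masses as $\mu$ at $0$ and $-\infty$, and the following
\begin{align}
&\text{Cauchy transform:}& &G_\nu(t)=t^{1/\gamma-1}G_\mu(t^{1/\gamma}), & &t\in\C\setminus(-\infty,0],\label{eq:G}\\
&\text{Lebesgue density:}& &p_\nu(x)=\frac{\Im (uG_\mu(u))}{\pi|x|},\quad u=|x|^{1/\gamma}\ee^{\ii\pi/\gamma}, & &x\in(-\infty,0),\label{eq:p}\\
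&\text{normalized log-potential:}& &\Psi_\nu(t)=\gamma\Psi_\mu(t^{1/\gamma}), & &t\in\C\setminus(-\infty,0].\label{eq:Psi}
\end{align}
In particular, $t\mapsto tG_\nu(t)$, $t>0$, is the inverse of $\alpha\mapsto\ee^{-\gamma g'(\alpha)}$. For every $R>1$ and all sufficiently large $n$, every zero of $P_n^{[\gamma]}$ in the annulus $1/R\le|z|\le R$ is negative.
\end{theorem}

Table~\ref{tab} combines Theorem~\ref{thm:main} with the Cauchy transforms computed in \cite[Section 4]{JKM2}. The theorem applies equally to the hypergeometric and little $q$-Laguerre polynomials with nonpositive zeros treated there.

\begin{table}[ht]\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
Polynomial $P_n$ & Coefficient of $P_n^{[\gamma]}$ & $tG_\nu(t)$, where $u=t^{1/\gamma}$\\ \hline
Stirling & $\bigl(\genfrac{[}{]}{0pt}{}{n}{k}n^k\bigr)^\gamma$ & $u\log(1+1/u)$\\ \hline
Touchard & $\bigl(\genfrac{\{}{\}}{0pt}{}{n}{k}n^k\bigr)^\gamma$ & $u(\ee^{W_0(1/u)}-1)$\\ \hline
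Fubini & $\bigl(\genfrac{\{}{\}}{0pt}{}{n}{k}k!\bigr)^\gamma$ & $\bigl((1+u)\log(1+1/u)\bigr)^{-1}$\\ \hline
Eulerian & $\genfrac{\langle}{\rangle}{0pt}{}{n}{k}^\gamma$ & $\frac{u}{u-1}-\frac1{\log u}$\\ \hline
Narayana & $\bigl(\frac1{k+1}\binom nk\binom{n-1}k\bigr)^\gamma$ & $\frac{\sqrt u}{1+\sqrt u}$\\ \hline
Laguerre & $\bigl(\binom nk\frac{n^k}{k!}\bigr)^\gamma$ & $\frac12\bigl(\sqrt{u^2+4u}-u\bigr)$
\end{tabular}
\vspace{2mm}
\caption{Limiting zero distributions for real $\gamma\ge2$. Here $W_0$ is the Lambert function.}\label{tab}
\end{table}

Theorem~\ref{thm:main} follows from a statement about a single polynomial, Theorem~\ref{thm:local}, which holds for $\gamma>2$ with constants that depend only on $\gamma$. Theorem~\ref{thm:prod} extends the convergence to Hadamard products of several powers, for profiles defined on all of $(0,1)$. Theorem~\ref{thm:mult} allows subexponential analytic factors when $\gamma>2$, and covers polynomials that do have nonreal zeros. Theorem~\ref{thm:sharp} shows that the range of exponents is sharp. We do not prove that $P^{[\gamma]}$ is real-rooted for all $P\in\cP$ and $\gamma\ge2$.

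The proof has three steps. First, we interpolate the coefficients by a function $A(s)$ that has no zeros in a large complex region, so that $A^\gamma$ is defined there. To achieve this we give up holomorphy. Second, we sum the series by residues in the manner of Lindel\"of \cite{Lin}. The lack of holomorphy produces an area integral, as in the $\bar\partial$ steepest descent method of McLaughlin and Miller \cite{MM}. Lemma~\ref{lem:key} shows that this integral is negligible for all $\gamma>2$. Third, we count zeros by the argument principle.

\section{Hadamard powers of a single polynomial}\label{sec:single}

Throughout this section $\gamma>2$ is fixed, and
\[
\varphi:=\frac\pi\gamma,\qquad \psi:=\frac12\Bigl(\varphi+\frac\pi2\Bigr),\qquad\text{so that }0<\varphi<\psi<\frac\pi2 .
\]
The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\gamma$.

\subsection{Individual zeros}
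Let $P(x)=\sum_{k=0}^d a_kx^k=a_d\prod_{j=1}^d(x+\lambda_j)\in\cP$, where the $\lambda_j\ge0$ are not all zero. Put $H:=P^{[\gamma]}$. For $|\Im w|<\pi$ let $\ell(w):=\log P(\ee^w)$, with the branch that is real on $\R$, and set
\[
\sigma^2(r):=\ell''(\log r)=\sum_{j}\frac{r\lambda_j}{(r+\lambda_j)^2},\qquad \sigma:=\sigma(1).
\]
Thus $\sigma^2(r)$ is the variance of the distribution $(a_kr^k/P(r))_k$.

A number $\lambda_j>0$ contributes $\frac12(1+\cosh(w-\log\lambda_j))^{-1}$ to $\ell''(w)$. For real $x$ and $\omega$, the number $1+\cosh(x+\ii\omega)$ has real part $1+\cosh x\cos\omega$ and modulus $\cosh x+\cos\omega$. Hence
\begin{equation}\label{eq:ell}
\Re\ell''(v+\ii\omega)\ge\ee^{-|v|}\sigma^2\cos\omega,\qquad |\ell''(v+\ii\omega)|\le2\ee^{|v|}\sigma^2,\qquad |\omega|\le\pi/2 .
\end{equation}
In the strip $S:=\{|\Im w|<\pi/2\}$ we can therefore define
\[
T(w):=\gamma^{-1/2}\bigl(2\pi\ell''(w)\bigr)^{(1-\gamma)/2}\ee^{\gamma\ell(w)}.
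\]
The continuous argument of $T$ that vanishes on $\R$ equals $\pi\Theta(r)$ at $\log r+\ii\varphi$, where
\[
\Theta(r):=\frac\gamma\pi\sum_{j=1}^d\arg(r\ee^{\ii\varphi}+\lambda_j)-\frac{\gamma-1}{2\pi}\arg\ell''(\log r+\ii\varphi).
\]
Let $z_1,\dots,z_d$ be the zeros of $H$ in order of nondecreasing modulus, and let $N(R):=\#\{j:|z_j|\le R\}$.

\begin{theorem}\label{thm:local}
For every $\gamma>2$ there is a constant $C_\gamma$ such that the following hold for all $P$ as above and all $r>0$.
\begin{enumerate}
\item[(a)] We have $\bigl|N(r^\gamma)-\frac\gamma\pi\sum_{j=1}^d\arg(r\ee^{\ii\pi/\gamma}+\lambda_j)\bigr|\le C_\gamma$.
\item[(b)] If $|z_j|=r^\gamma$ and $\sigma(r)\ge C_\gamma$, then $z_j$ is negative and simple, and
\[
\bigl|\Theta(r)-(j-\tfrac12)\bigr|\le C_\gamma/\sigma(r).
\]
\end{enumerate}
\end{theorem}

Replacing $P(x)$ by $P(rx)$ replaces $H(z)$ by $H(r^\gamma z)$. It is therefore enough to study $H$ on the unit circle.

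\begin{proposition}\label{prop:asym}
Let $\sigma$ be sufficiently large in terms of $\gamma$, and let $0\le\tau\le\pi$. Then
\begin{equation}\label{eq:asym}
H(\ee^{\ii\tau})=T(\ii\tau/\gamma)\bigl(1+O(1/\sigma)\bigr)+T(-\ii\varphi)\,\ee^{-\ii(\pi-\tau)\ell'(-\ii\varphi)}.
\end{equation}
If a function $q$ on $\ell'(S)\cup\{0,\dots,d\}$ is holomorphic on $\ell'(S)$ and satisfies $|q|\le1$, then
\begin{equation}\label{eq:upper}
\Bigl|\sum_{k=0}^d q(k)a_k^\gamma\ee^{\ii k\tau}\Bigr|\le C|T(\ii\tau/\gamma)|.
\end{equation}
\end{proposition}

We prove the proposition in the next three subsections, in which $\sigma$ is assumed to be large.

\subsection{Inequalities on the unit circle}
We first note some consequences of \eqref{eq:ell}. Since $\Re\ell''>0$ on the convex set $S$, the map $\ell'$ is injective there, and $\Im\ell'(w)$ has the sign of $\Im w$. On the closure of $S$, the function $\Re\ell$ is convex along horizontal lines and concave along vertical ones. By Cauchy's estimate, $\ell'''=O(\sigma^2)$ on every fixed compact subset of $S$.

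Write $f(\omega):=\log|P(\ee^{\ii\omega})|=F(\cos\omega)$, where
\[
F(u):=\log a_d+\frac12\sum_j\log(1+\lambda_j^2+2\lambda_ju),\qquad -1\le u\le1 .
\]
The function $F$ is concave and $F'\ge F'(1)=\sigma^2$. The value $F(-1)=-\infty$ is allowed. For $|\omega|<\pi$ put
\[
y(\omega):=-f'(\omega)=\Im\ell'(\ii\omega)=F'(\cos\omega)\sin\omega,\qquad Y:=y(\varphi).
\]
By \eqref{eq:ell}, $y$ increases on $[-\pi/2,\pi/2]$ and $y'\asymp\sigma^2$ on $[-\psi,\psi]$. In particular $Y\asymp\sigma^2$, and
\begin{equation}\label{eq:gap}
f(\theta)-f(\psi)-(\psi-\theta)y(\theta)=\int_\theta^\psi\bigl(y(\omega)-y(\theta)\bigr)\dd\omega\ge c\sigma^2,\qquad0\le\theta\le\varphi .
\end{equation}
Note also that $|T(\ii\theta)|\asymp\sigma^{1-\gamma}\ee^{\gamma f(\theta)}$ for $|\theta|\le\varphi$. The next inequality is what allows us to reach the threshold $2$.

\begin{lemma}\label{lem:key}
For $0\le\theta\le\varphi$,
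\[
(\gamma-1)f(\theta)+f(\pi-\theta)+(\gamma-2)\theta y(\theta)\le\gamma f(\varphi)-c\sigma^2 .
\]
\end{lemma}

\begin{proof}
Let $\kappa:=F'(\cos\varphi)\ge\sigma^2$. Concavity of $F$ gives $F(\pm\cos\theta)\le f(\varphi)+\kappa(\pm\cos\theta-\cos\varphi)$ and $y(\theta)\le\kappa\sin\theta$. So the left-hand side is at most
\[
\gamma f(\varphi)+\kappa\bigl[(\gamma-2)(\cos\theta+\theta\sin\theta)-\gamma\cos\varphi\bigr].
\]
The bracket increases with $\theta$. At $\theta=\varphi$ it equals $2(\delta\cos\delta-\sin\delta)$ with $\delta=\pi/2-\varphi\in(0,\pi/2)$, and this is negative.
\end{proof}

\subsection{Interpolation of the coefficients}
For $s=\ell'(w)$ with $w\in S$, define
\[
\Lambda(s):=\ell(w)-sw,\qquad \Delta(s):=\Re\Lambda(s)-f(\psi)-\psi|\Im s|.
\]
Then $\Lambda$ is holomorphic, $\Lambda'(s)=-w$ and $\Lambda''(s)=-1/\ell''(w)$.

Let $V=V(\psi)$ be the constant of Lemma~\ref{lem:app} in the appendix, and let $\cR:=\{|\Re w|\le V,\ |\Im w|\le\psi\}$. For $w=v+\ii\omega\in\cR$ we have
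\[
\Delta(\ell'(w))\le\Re\ell(w)-v\Re\ell'(w)-f(\psi).
\]
If $|\omega|=\psi$, the right-hand side is nonpositive by convexity in $v$. If $|v|=V$, it is nonpositive by Lemma~\ref{lem:app}, summed over the $\lambda_j$. Thus
\begin{equation}\label{eq:bdry}
\Delta\le0\quad\text{on the boundary of }\ell'(\cR).
\end{equation}
We work on the set
\[
\Omega:=\{s\in\ell'(\cR):\ |\Im s|\le Y,\ \Delta(s)>0\},
\]
whose diameter is $O(\sigma^2)$.

For $|\Im s|\le Y$, let $\theta=\theta(s)\in[-\varphi,\varphi]$ be the solution of $y(\theta)=\Im s$, and put
\begin{equation}\label{eq:A}
A(s):=\frac1{2\pi}\int_{-\pi-\theta}^{\pi-\theta}P(\ee^{\ii\omega})\ee^{-\ii s\omega}\,\dd\omega .
\end{equation}
Then $A(\bar s)=\overline{A(s)}$, and $A(k)=a_k$ for all $k\in\Z$, where $a_k:=0$ outside $\{0,\dots,d\}$. The function $A$ is smooth, but it is not holomorphic because the limits of integration depend on $\Im s$.

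\begin{lemma}\label{lem:A}
For $s=\ell'(w)\in\Omega$,
\begin{align}
A(s)&=\ee^{\Lambda(s)}\bigl(2\pi\ell''(w)\bigr)^{-1/2}\bigl(1+O(1/\sigma)\bigr),\label{eq:saddle}\\
|A(s)|^{\gamma-1}|\bar\partial A(s)|&\le\ee^{\gamma f(\varphi)-c\sigma^2}|\sin\pi s|.\label{eq:dbar}
\end{align}
\end{lemma}

\begin{proof}
By symmetry we may assume $\theta\ge0$. Write $v=\Re w$. The integral \eqref{eq:A} equals $\frac1{2\pi\ii}\int P(\ee^\xi)\ee^{-s\xi}\dd\xi$ over a segment of the imaginary axis, and the integrand is entire. Let $E(\xi)$ be the logarithm of its modulus, so that $E(\ii\omega)=f(\omega)+\omega y(\theta)$.

For $\pi/2\le\omega<\pi-\theta$ we have $\sin\omega\ge\sin\theta$ and $F'(\cos\omega)\ge F'(\cos\theta)$. Hence $y(\omega)\ge y(\theta)$, and $E(\ii\omega)$ is nonincreasing on this interval. For $-\pi-\theta\le\omega\le-\pi/2$ we have $\cos\omega\le0$, so $E(\ii\omega)\le f(\pi/2)$. Therefore
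\begin{equation}\label{eq:outer}
E(\ii\omega)\le E(\ii\pi/2)\qquad\text{for }\omega\in[-\pi-\theta,\pi-\theta]\text{ with }|\omega|\ge\pi/2 .
\end{equation}
On $[\psi,\pi/2]$ we have $y(\omega)-y(\theta)\ge c\sigma^2$. Since $\Delta(s)>0$, it follows that
\begin{equation}\label{eq:outer2}
E(\ii\pi/2)\le E(\ii\psi)-c\sigma^2\le\Re\Lambda(s)-c\sigma^2 .
\end{equation}

Replace the part $[-\ii\pi/2,\ii\pi/2]$ of the contour by the polygonal path through $v-\ii\pi/2$ and $v+\ii\pi/2$. Its vertical side contains the saddle point $w$. On that side, \eqref{eq:ell} gives $E(w+\ii x)\le\Re\Lambda(s)-c\sigma^2x^2$. For small $x$ the exponent is $\Lambda(s)-\frac12\ell''(w)x^2+O(\sigma^2|x|^3)$. By Laplace's method, this side contributes the right-hand side of \eqref{eq:saddle}.

On the two horizontal sides $E$ is convex, so it is bounded by its values at the corners. By \eqref{eq:outer}, \eqref{eq:outer2} and the bound on the vertical side, $E\le\Re\Lambda(s)-c\sigma^2$ on the whole rest of the contour. This proves \eqref{eq:saddle}.

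On $[-\pi/2,\pi/2]$ the concave function $E(\ii\omega)$ is maximal at $\omega=\theta$. Together with \eqref{eq:outer}, this gives $|A(s)|\le\ee^{f(\theta)+\theta y(\theta)}$. Differentiating the limits in \eqref{eq:A}, we find
\[
\bar\partial A(s)=-\frac{P(-\ee^{-\ii\theta})\,\ee^{\ii s\theta}}{2\pi y'(\theta)}\sin\pi s,
\qquad\text{so}\qquad |\bar\partial A(s)|\le\ee^{f(\pi-\theta)-\theta y(\theta)}|\sin\pi s| .
\]
Now \eqref{eq:dbar} follows from Lemma~\ref{lem:key}.
\end{proof}

Define $A^\gamma$ on $\Omega$ as $\ee^{\gamma\Lambda}(2\pi\ell'')^{-\gamma/2}$ times the principal $\gamma$-th power of the last factor in \eqref{eq:saddle}. At an integer $k\in\Omega$ the point $w$ is real and all three factors are positive, so $A^\gamma(k)=a_k^\gamma$.

Let $\Delta^+$ be $\max(\Delta,0)$ on $\ell'(\cR)$ and $0$ elsewhere. By \eqref{eq:bdry} and $\Lambda'=-w$, this function is Lipschitz with constant $C$. Put
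\[
\chi:=\min(1,\Delta^+),\qquad \Phi:=\chi A^\gamma\ \text{ on }\Omega,\qquad\Phi:=0\ \text{ elsewhere}.
\]
Then $\Phi$ is a compactly supported Lipschitz function on the strip $|\Im s|\le Y$.

\begin{lemma}\label{lem:line}
Let $|\theta|\le\varphi$ and $s_\theta:=\ell'(\ii\theta)$. Then
\[
\int_\R\Phi(s_\theta+x)\,\ee^{\ii\gamma\theta(s_\theta+x)}\dd x=T(\ii\theta)\bigl(1+O(1/\sigma)\bigr),
\]
and the integrand is bounded in modulus by $C\sigma^{-1}|T(\ii\theta)|\ee^{-cx^2/\sigma^2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:gap}, $\Delta(s_\theta)\ge c\sigma^2$. Hence $\chi(s_\theta+x)=1$ for $|x|\le c\sigma^2$.

The function $\Delta$ vanishes at both ends of each component of $\Omega\cap(s_\theta+\R)$. So each component contains a point where $\Re\Lambda'=-\Re w=0$. As $y$ is injective on $[-\psi,\psi]$, this point is $s_\theta$. Thus there is only one component.

On this interval, $\Re\Lambda''\le-c\sigma^{-2}$, $\Lambda'''=O(\sigma^{-4})$ and $\ell''(w)=\ell''(\ii\theta)(1+O(|x|/\sigma^2))$. Consequently,
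\[
\Lambda(s_\theta+x)+\ii\theta(s_\theta+x)=\ell(\ii\theta)-\frac{x^2}{2\ell''(\ii\theta)}+O(|x|^3\sigma^{-4}),
\]
and the real part of the left-hand side is at most $f(\theta)-cx^2/\sigma^2$. Both claims follow from \eqref{eq:saddle} and Laplace's method.
\end{proof}

\subsection{Summation of the series}

\begin{proof}[Proof of Proposition~\ref{prop:asym}]
Put $\eta:=\tau/\gamma\in[0,\varphi]$. We call a term \emph{negligible} if it is $O(\ee^{-c\sigma^2}|T(\ii\eta)|)$.

\emph{Step 1: replacing $a_k^\gamma$ by $\Phi(k)$.} We have $a_k\le\ee^{\ell(v)-kv}$ for all real $v$. The interval $[\ell'(-V),\ell'(V)]$ contains $O(\sigma^2)$ integers. Those with $\chi(k)<1$ satisfy $a_k\le\ee^{\Lambda(k)}\le\ee^{f(\psi)+1}$. For $k$ at distance $x>0$ from this interval, taking $v=\pm V$ and using \eqref{eq:bdry} gives $a_k\le\ee^{f(\psi)-Vx}$. Hence
\[
\sum_{k\in\Z}|a_k^\gamma-\Phi(k)|\le C\sigma^2\ee^{\gamma f(\psi)},
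\]
which is negligible by \eqref{eq:gap}.

\emph{Step 2: a summation formula.} Let
\[
K_\pm(s):=\frac{\ee^{\ii(\tau\pm\pi)s}}{2\ii\sin\pi s}.
\]
Then $K_+-K_-=\ee^{\ii\tau s}$, and $K_-$ has residue $\ee^{\ii\tau k}/(2\pi\ii)$ at $k\in\Z$. Apply the Cauchy--Pompeiu formula to $\Phi K_-$ on $|\Im s|\le Y$, and Green's formula to $\Phi\ee^{\ii\tau s}$ on $y(\eta)\le\Im s\le Y$. With all lines oriented from left to right, we obtain
\begin{multline}\label{eq:sum}
\sum_{k}\Phi(k)\ee^{\ii\tau k}=\int_{\Im s=y(\eta)}\Phi\,\ee^{\ii\tau s}\dd s+\int_{\Im s=-Y}\Phi K_-\,\dd s\\
-\int_{\Im s=Y}\Phi K_+\,\dd s-2\ii\iint_\Omega K\,\bar\partial\Phi .
\end{multline}
The last integral is with respect to area, and $K$ equals $K_-$ below the line $\Im s=y(\eta)$ and $K_+$ above it.

\emph{Step 3: the area integral.} We have $|K(s)|\le\ee^{(\pi-\tau)y(\eta)}/|\sin\pi s|$ and
\[
|\bar\partial\Phi|\le\gamma|A|^{\gamma-1}|\bar\partial A|+|A|^\gamma|\bar\partial\chi|.
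\]
The first summand is controlled by \eqref{eq:dbar}. The second vanishes where $\Delta>1$. Where $\Delta\le1$, \eqref{eq:saddle} and \eqref{eq:gap} give
\[
|A(s)|^\gamma\ee^{-\pi|\Im s|}\le C\ee^{\gamma(f(\psi)+(\psi-\varphi)Y)}\le\ee^{\gamma f(\varphi)-c\sigma^2}.
\]
The integral of $\ee^{\pi|\Im s|}/|\sin\pi s|$ over $\Omega$ is $O(\sigma^4)$. So the area integral in \eqref{eq:sum} is at most $\exp(\gamma f(\varphi)+(\pi-\tau)y(\eta)-c\sigma^2)$ in modulus. Concavity of $f$ gives $f(\varphi)+(\varphi-\eta)y(\eta)\le f(\eta)$. Hence this term is negligible.

\emph{Step 4: the line integrals.} We use Lemma~\ref{lem:line} and the bound $|T(\pm\ii\varphi)|\le C|T(\ii\eta)|$. The first integral in \eqref{eq:sum} equals $T(\ii\eta)(1+O(1/\sigma))$. On $\Im s=Y$ we have $|K_+(s)|\le C\ee^{-\pi Y}|\ee^{\ii\pi s}|$, so the third integral is negligible. For $s=s_{-\varphi}+x$ with real $x$,
\[
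K_-(s)=\ee^{-\ii\pi s}\ee^{-\ii(\pi-\tau)s}\bigl(1+O(\ee^{-2\pi Y})\bigr)
\]
and
\[
\bigl|\ee^{-\ii(\pi-\tau)s}-\ee^{-\ii(\pi-\tau)s_{-\varphi}}\bigr|\le|x|(\pi-\tau)\ee^{-(\pi-\tau)Y}\le C|x|/\sigma^2 .
\]
Thus the second integral equals $T(-\ii\varphi)\bigl(\ee^{-\ii(\pi-\tau)s_{-\varphi}}+O(1/\sigma)\bigr)$. This proves \eqref{eq:asym}.

To prove \eqref{eq:upper}, replace $\Phi$ by $q\Phi$. Steps 1--3 are unchanged, because $|q|\le1$ and $\bar\partial(q\Phi)=q\,\bar\partial\Phi$. The three line integrals are $O(|T(\ii\eta)|)$ by the pointwise bound in Lemma~\ref{lem:line}.
\end{proof}

\subsection{Counting the zeros}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may take $r=1$. Suppose first that $\sigma$ is large. For $|v|\le1$ we have $\sigma(\ee^v)\asymp\sigma$. Applying \eqref{eq:asym} to $P(\ee^vx)$, we get for $0\le\tau\le\pi$
\begin{equation}\label{eq:ratio}
\frac{H(\ee^{\gamma v+\ii\tau})}{T(v+\ii\tau/\gamma)}=1+\rho_v(\tau)+O(1/\sigma),\qquad
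\rho_v(\tau):=\frac{T(v-\ii\varphi)}{T(v+\ii\tau/\gamma)}\,\ee^{-\ii(\pi-\tau)\ell'(v-\ii\varphi)} .
\end{equation}
Here $\rho_v(\pi)=\ee^{-2\pi\ii\Theta(\ee^v)}$, and
\[
\partial_\tau\log\rho_v(\tau)=\ii\ell'(v-\ii\varphi)-\ii\ell'(v+\ii\tau/\gamma)+O(1).
\]
This derivative has real part at least $c\sigma^2$ and modulus $O(\sigma^2)$. In particular, $|\rho_v(\tau)|\le\ee^{-c\sigma^2(\pi-\tau)}$.

Suppose that the ratio in \eqref{eq:ratio} lies in $(-\infty,0]$ for some $\tau$. Then $\rho_v(\tau)=-1+O(1/\sigma)$. This forces $\pi-\tau=O(\sigma^{-3})$, and hence $\rho_v(\pi)=-1+O(1/\sigma)$. Therefore
\begin{equation}\label{eq:half}
\operatorname{dist}\bigl(\Theta(\ee^v),\Z+\tfrac12\bigr)=O(1/\sigma).
\end{equation}

If $\Theta(\ee^v)$ is an integer $p$, then \eqref{eq:half} fails, so the ratio avoids $(-\infty,0]$. It is real, and hence positive, at $\tau=0$ and $\tau=\pi$. So the argument of $H$ increases by $\pi p$ along the upper half of the circle $|z|=\ee^{\gamma v}$. Since $H$ has real coefficients, it has exactly $p$ zeros inside this circle and none on it.

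Next, $\frac{\dd}{\dd v}\Theta(\ee^v)=\frac\gamma\pi\Im\ell'(v+\ii\varphi)+O(1)\ge c\sigma^2$. Hence there are $-1<v_-\le0<v_+<1$ at which $\Theta(\ee^v)$ takes consecutive integer values $j-1$ and $j$. It follows that $|N(1)-\Theta(1)|\le1$, which gives (a) because $|\arg\ell''|<\pi/2$.

The annulus $\ee^{\gamma v_-}\le|z|\le\ee^{\gamma v_+}$ contains exactly one zero, counted with multiplicity, namely $z_j$. It is real by conjugation symmetry, and negative because $H>0$ on $(0,\infty)$. A zero of modulus $1$ must be this one, and then \eqref{eq:half} holds with $v=0$. Since $j-1\le\Theta(1)<j$, this proves (b).

It remains to prove (a) when $\sigma\le C$. Put $m:=\ell'(0)$ and $h(\zeta):=\ee^{-m\zeta}H(\ee^\zeta)/P(1)^\gamma$. From $|H(\ee^\zeta)|\le P(\ee^{\Re\zeta/\gamma})^\gamma$ and \eqref{eq:ell} we get $|h|\le C$ on $|\zeta|\le20$. Chebyshev's inequality gives $\max_k a_k\ge cP(1)$, so $h(0)\ge c$. By Jensen's formula, $h$ has $O(1)$ zeros $\zeta_i$ in $|\zeta|\le10$. After these are divided out, Harnack's inequality gives $\log|h(\zeta)|=\sum_i\log|\zeta-\zeta_i|+O(1)$ on $|\zeta|\le5$.

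Thus $v\mapsto\frac1{2\pi}\int_{-\pi}^\pi\log|h(v+\ii\tau)|\,\dd\tau$ is $O(1)$ on $[-1,1]$. This function is convex with right derivative $N(\ee^v)-m$, so $N(1)=m+O(1)$. Finally, $\frac\gamma\pi\Im\ell(\ii\varphi)=m+O(\sigma^2)$ by \eqref{eq:ell}, and (a) follows.
\end{proof}

\section{Limiting zero distributions}

\subsection{Hadamard powers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu_{B,\gamma}$ be the probability measure on $(-\infty,0)$ with Cauchy transform $t^{1/\gamma-1}/(1+t^{1/\gamma})$; see \cite[Theorem 4.7 and Remark 4.8]{JKM2}. Integrating its density gives $\mu_{B,\gamma}([-r^\gamma,0])=\frac\gamma\pi\arg(r\ee^{\ii\pi/\gamma}+1)$.

Define $\nu=\mu^{[\gamma]}$ as the law of $|X|^\gamma Z$, where $X\sim\mu$ and $Z\sim\mu_{B,\gamma}$ are independent. It has the same masses as $\mu$ at $0$ and $-\infty$. Conditioning on $X$ gives \eqref{eq:G} and
\begin{equation}\label{eq:cdf}
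\nu([-r^\gamma,0])=\frac\gamma\pi\int_{[-\infty,0]}\arg(r\ee^{\ii\pi/\gamma}-x)\,\mu(\dd x),\qquad r>0,
\end{equation}
where the integrand is continuous on $[-\infty,0]$ and vanishes at $-\infty$. Differentiating \eqref{eq:cdf} gives \eqref{eq:p}, and integrating \eqref{eq:G} gives \eqref{eq:Psi}. By \eqref{eq:G} and Theorem~\ref{thm:JKM}(a), the inverse of $tG_\nu(t)$ is $\ee^{-\gamma g'}$.

For $\gamma=2$, Mal\'o's theorem shows that $P_n^{[2]}\in\cP$, and Theorem~\ref{thm:JKM}(a) completes the proof. Let $\gamma>2$, and attach an index $n$ to the notation of Section~\ref{sec:single}. Since $\mu((-\infty,0))=\overline m-\underline m>0$,
\[
\frac{\sigma_n^2(r)}n\longrightarrow\int_{(-\infty,0)}\frac{r|x|}{(r+|x|)^2}\,\mu(\dd x)>0
\]
locally uniformly in $r>0$. By Theorem~\ref{thm:local}(b), all zeros in a fixed annulus are negative for large $n$. So every subsequential limit of $\emp{P_n^{[\gamma]}}$ is concentrated on $[-\infty,0]$. By Theorem~\ref{thm:local}(a), $N_n(r^\gamma)/n$ converges to \eqref{eq:cdf} for every $r>0$. Hence the limit is $\nu$.
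\end{proof}

\begin{remark}
Up to reflection, $\mu^{[\gamma]}$ is a scale mixture of a Boolean stable law. Such mixtures were studied by Arizmendi and Hasebe \cite{AH}. For $\gamma>2$, Theorem~\ref{thm:local}(a) says that the laws of $|z|$ under $\emp{P_n^{[\gamma]}}$ and $(\emp{P_n})^{[\gamma]}$ are within Kolmogorov distance $C_\gamma/n$. Part (b) shows that the zeros are locally equally spaced, however irregular the zeros of $P_n$ are. Indeed, $\Theta_n/n$ converges to \eqref{eq:cdf} locally uniformly together with its derivative. So if $j=j(n)$ and $z_j\to x\in(-\infty,0)$, then $n(z_j-z_{j+1})\to1/p_\nu(x)$.
\end{remark}

\subsection{Products of powers}
The next lemma is a standard use of the maximum principle. It shows that an upper bound suffices to identify the limit. We need the following compactness theorem \cite[Theorem 4.1.9]{Hor}. Let $u_n$ be subharmonic on $\C$ and locally uniformly bounded above, and suppose that $u_n(1)$ is bounded below. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence, $\limsup u_n\le u$ everywhere, with equality almost everywhere.

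\begin{lemma}\label{lem:crit}
Let $\nu$ be a probability measure on $[-\infty,0]$, and let $Q_n\not\equiv0$ have nonnegative coefficients. If $\limsup_{n}\frac1n\log|Q_n(t)/Q_n(1)|\le\Psi_\nu(t)$ for all $t\in\C\setminus(-\infty,0]$, then $\emp{Q_n}\to\nu$ weakly.
\end{lemma}

\begin{proof}
The functions $u_n:=\frac1n\log|Q_n/Q_n(1)|$ satisfy $u_n(t)\le\log^+|t|$ and $u_n(1)=0$. Let $u$ be a subsequential limit. On $\C\setminus(-\infty,0]$ the function $u-\Psi_\nu$ is subharmonic. It is nonpositive almost everywhere, hence everywhere, and it is nonnegative at $1$. So it vanishes identically, and $u_n\to\Psi_\nu$ in $L^1_{\rm loc}(\C)$. Taking Laplacians gives vague convergence on $\C$, which for probability measures is weak convergence on the sphere.
\end{proof}

\begin{theorem}\label{thm:prod}
For $j=1,\dots,p$, let the polynomials $\sum_ka^{(j)}_{k:n}x^k\in\cP$ have a profile $g_j$ defined on all of $(0,1)$, and fix $\gamma_j\in\{1\}\cup[2,\infty)$. Put $g:=\sum_j\gamma_jg_j$ and
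\[
Q_n(x):=\sum_{k=0}^nx^k\prod_{j=1}^p\bigl(a^{(j)}_{k:n}\bigr)^{\gamma_j}.
\]
Then $\emp{Q_n}$ converges weakly to a probability measure $\nu$ on $(-\infty,0)$, and $t\mapsto tG_\nu(t)$, $t>0$, is the inverse of $\alpha\mapsto\ee^{-g'(\alpha)}$.
\end{theorem}

\begin{proof}
Let $H_n^{(j)}$ be the $\gamma_j$-th Hadamard power of the $j$-th polynomial. By Theorems~\ref{thm:JKM} and~\ref{thm:main}, its limiting zero distribution has no mass at $0$ or $-\infty$, and its nonreal zeros leave every fixed annulus. So it has $o(n)$ nonreal zeros.

Write $H_n^{(j)}=R_n^{(j)}S_n^{(j)}$, where $R_n^{(j)}\in\cP$, the factor $S_n^{(j)}$ has only nonreal zeros, and $S_n^{(j)}(1)=1$. The moduli of the coefficients of $S_n^{(j)}$ sum to at most the product of $(1+|z|)/|1-z|$ over its zeros $z$. This product is $\ee^{o(n)}$.

Choose any integers $0\le i_j(n)\le\deg S_n^{(j)}$. The polynomials $x^{i_j(n)}R_n^{(j)}(x)$ lie in $\cP$ and have degree at most $n$. They have the same limiting zero distribution and the same value at $1$ as $H_n^{(j)}$. By Theorem~\ref{thm:JKM}, they have a profile on $(0,1)$ with derivative $\gamma_jg_j'$ and supremum $\lim\frac1n\log H_n^{(j)}(1)=\gamma_jM_{g_j}$. So this profile is $\gamma_jg_j$.

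By Mal\'o's theorem, the Hadamard product of these $p$ polynomials lies in $\cP$ for large $n$, and it has the profile $g$. Theorem~\ref{thm:JKM}(a) yields the measure $\nu$, which depends only on $g$, and \eqref{eq:pot} holds for this product.

By multilinearity, $Q_n$ is a linear combination of such products, with weights whose moduli sum to at most $\ee^{o(n)}$. Fix $t\notin(-\infty,0]$, and for each $n$ choose the product of largest modulus at $t$. This gives $\limsup\frac1n\log|Q_n(t)|\le M_g+\Psi_\nu(t)$. Since $(Q_n)$ has the profile $g$, we also have $\liminf\frac1n\log Q_n(1)\ge M_g$. Now Lemma~\ref{lem:crit} applies.
\end{proof}

\subsection{Analytic factors}
Let $\mathbb D:=\{\alpha\in\C:|\alpha-\frac12|<\frac12\}$.

\begin{theorem}\label{thm:mult}
In the setting of Theorem~\ref{thm:main}, let $\gamma>2$. Let $q_n$ be functions on $\mathbb D\cup\{0,1\}$ that are holomorphic on $\mathbb D$ and positive on $[0,1]$. Assume that $\sup_{\mathbb D}|q_n|\le\ee^{o(n)}$ and $\max_k|\log q_n(k/n)|=o(n)$. Then the polynomials $Q_n(x):=\sum_kq_n(k/n)a_{k:n}^\gamma x^k$ satisfy $\emp{Q_n}\to\mu^{[\gamma]}$ weakly.
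\end{theorem}

\begin{proof}
If $\Re t>0$ and $\lambda>0$, then $t/(t+\lambda)\in\mathbb D$. Hence $\ell_n'(S)\subseteq n\mathbb D$ for large $n$. Apply \eqref{eq:upper} to $P_n(rx)$, $r>0$, with $q(s)=q_n(s/n)/\sup|q_n|$. By \eqref{eq:pot} and conjugation symmetry,
\[
\limsup_{n\to\infty}\tfrac1n\log|Q_n(t)|\le\gamma M_g+\gamma\Psi_\mu(t^{1/\gamma}),\qquad t\in\C\setminus(-\infty,0].
\]
Also $Q_n(1)=\ee^{o(n)}P_n(1)^\gamma$. The claim follows from \eqref{eq:Psi} and Lemma~\ref{lem:crit}.
\end{proof}

\begin{remark}
These polynomials need not be real-rooted. Take $P_n(x)=(1+x)^n$, $\gamma=3$ and $q_n(\alpha)=q(\alpha)=1+16(\alpha-\frac12)^2$. Then $Q_n=q(\frac xn\frac{\dd}{\dd x})P_n^{[3]}$. So $Q_n(t)/P_n^{[3]}(t)$ converges to $q(t^{1/3}/(1+t^{1/3}))$ locally uniformly off $(-\infty,0]$. The limit vanishes at $t=((3+4\ii)/5)^3$. By Hurwitz's theorem, $Q_n$ has nonreal zeros for all large $n$.
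\end{remark}

\section{Generalized Narayana polynomials below the threshold}

Let $B_{n,\gamma}(x):=\sum_{k=0}^n\binom nk^\gamma x^k$ be the Hadamard powers of $(1+x)^n$. For $\gamma\in(0,2)\setminus\{1\}$, it is shown in \cite[Theorem 1.1]{KM} that the number of nonreal zeros tends to infinity, and that at most one zero is real when $\gamma<1$. This leaves open whether the limiting distribution lives on $[-\infty,0]$. The next theorem shows that it does not.

\begin{theorem}\label{thm:sharp}
Let $\gamma\in(0,2)\setminus\{1\}$. No subsequential weak limit of $\emp{B_{n,\gamma}}$ is concentrated on $[-\infty,0]$. In particular, there is $c>0$ such that $B_{n,\gamma}$ has at least $cn$ nonreal zeros for all large $n$.
\end{theorem}

The proof for $\gamma>1$ isolates a term that decays only polynomially. An analogous term governs the Le Roy function $\sum_kx^k/k!^\gamma$ on the negative axis; see \cite[Section 6.4]{KM} and the work of Boudabsa and Simon cited there.

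\begin{proof}
Put $u_n:=\frac1n\log|B_{n,\gamma}|$. Then $u_n(z)\le u_n(|z|)$. Comparing each sum with its largest term shows that $u_n(t)\to\gamma\log(1+t^{1/\gamma})$ for $t>0$.

Suppose the claim is false. Along a subsequence, $u_n\to u$ in $L^1_{\rm loc}$, where $u$ is harmonic on $\C\setminus(-\infty,0]$ and $u(\bar z)=u(z)$. By the compactness theorem, $u(t)=\gamma\log(1+t^{1/\gamma})$ for $t>0$. So on the slit plane $u=\Re h$, where $h$ is holomorphic and real on $(0,\infty)$, and $\ee^{h(z)/\gamma}=1+z^{1/\gamma}$. For $\gamma<1$ this is impossible at $z=\ee^{\ii\pi\gamma}$.

Let $1<\gamma<2$, so that $\varphi:=\pi/\gamma\in(\pi/2,\pi)$. The function $\gamma\log|1+z^{1/\gamma}|$ extends continuously to $\C$, and therefore equals $u$ everywhere. For small fixed $\varepsilon>0$ we get, along the subsequence,
\[
\limsup u_n(-\varepsilon^\gamma)\le\gamma\log|1+\varepsilon\ee^{\ii\varphi}|<0 .
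\]
We reach a contradiction by showing that $|B_{n,\gamma}(-\varepsilon^\gamma)|\ge c_\varepsilon n^{-3\gamma/2}$ for large $n$.

Let $b(s):=\varepsilon^sn!/(\Gamma(s+1)\Gamma(n-s+1))$. On $\{|s|<n\}\setminus(-\infty,-1]$, take the branch of $b^\gamma$ that is positive at $0$. Let $R_1$ and $R_2$ be the largest elements of $\Z+\frac12$ not exceeding $\varepsilon n$ and $\ee^2\varepsilon n$, respectively. Consider the path that follows the circle $|s|=R_2$ from $R_2$ to $\ii R_2$, the imaginary axis to $\ii R_1$, the circle $|s|=R_1$ to $-R_1$, and the upper edge of the cut to $-1$. Close it by its mirror image. The residue theorem gives
\[
\sum_{0\le k<R_2}(-1)^kb(k)^\gamma=\oint\frac{b(s)^\gamma}{2\ii\sin\pi s}\,\dd s ,
\]
and the integrand stays bounded near the negative integers because $\gamma>1$. For $k>R_2$ we have $b(k)\le(\ee\varepsilon n/k)^k\le2^{-k}$. So the left-hand side differs from $B_{n,\gamma}(-\varepsilon^\gamma)$ by an exponentially small amount.

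On the two arcs and the vertical segment, write $s=\varepsilon n\rho\ee^{\ii\omega}$ with $0\le\omega\le\pi$. There $|\sin\pi s|\ge c\,\ee^{\pi\Im s}$. Stirling's formula and the reflection formula give $|1/\Gamma(s+1)|\le C|\ee^{s-s\log s}|$. Hence
\[
\log\left|\frac{b(s)^\gamma}{\sin\pi s}\right|\le\gamma\varepsilon n\rho\bigl[(1-\log\rho)\cos\omega+(\omega-\varphi)\sin\omega\bigr]+O(\varepsilon^2n+1).
\]
The bracket is negative for $\rho=\ee^2$ and $0\le\omega\le\pi/2$. It equals $\pi/2-\varphi<0$ for $\omega=\pi/2$. It is at most $\cos\varphi<0$ for $\rho=1$ and $\pi/2\le\omega\le\pi$. So for small $\varepsilon$, these parts of the contour and their mirror images contribute an exponentially small amount.

On the edges of the cut, $b(-x\pm\ii0)^\gamma=|b(-x)|^\gamma\ee^{\pm\ii\pi\gamma\lfloor x\rfloor}$. The two edges therefore contribute
\[
-\pi^{-\gamma}\int_1^{R_1}\sin(\pi\gamma\lfloor x\rfloor)\,\frac{|\sin\pi x|^\gamma}{\sin\pi x}\,\beta(x)^\gamma\,\dd x,\qquad
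\beta(x):=\frac{\varepsilon^{-x}\,\Gamma(x)\,n!}{\Gamma(n+1+x)} .
\]
For fixed $\varepsilon$ we have $\beta(x)\asymp n^{-x}$ on $[1,3]$. Moreover, $\beta(x+1)/\beta(x)=x/(\varepsilon(n+1+x))\le1/(1+\varepsilon)$ for $x\le\varepsilon n$. So the integral over $[2,R_1]$ is $O(n^{-2\gamma})$. On $(1,2)$ the integrand has constant sign, and $\sin\pi\gamma\ne0$. The integral over $(1,2)$ thus has modulus at least $c_\varepsilon n^{-3\gamma/2}$, which gives the contradiction.
\end{proof}

\appendix
\section{An elementary inequality}

\begin{lemma}\label{lem:app}
For every $\psi\in(0,\pi/2)$ there is $V\ge2$ such that
\[
\log|t+\lambda|-\log|t|\cdot\Re\frac t{t+\lambda}\le\log|\ee^{\ii\psi}+\lambda|
\]
whenever $\lambda\ge0$, $\Re t>0$ and $\log|t|=\pm V$.
\end{lemma}

\begin{proof}
Both sides vanish for $\lambda=0$. For $\lambda>0$, the substitution $(t,\lambda)\mapsto(1/t,1/\lambda)$ lowers both sides by $\log\lambda$, so we may assume $|t|=\ee^{-V}$. Put $\zeta:=\lambda/t$ and $X:=|1+\zeta|^2\ge1$. The left-hand side equals
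\[
\tfrac12\log X-V\,\frac{\Re\zeta+|\zeta|^2}{X}\le\tfrac12\bigl(\log X-V(1-1/X)\bigr).
\]
The last expression is convex in $\log X$. It vanishes at $X=1$ and is nonpositive at $X=\ee^{V/2}$. Since $\log|\ee^{\ii\psi}+\lambda|\ge0$, this settles the case $X\le\ee^{V/2}$.

If $X>\ee^{V/2}$, then $1/|\zeta|\le\min\bigl((\ee^{V/4}-1)^{-1},\ee^{-V}/\lambda\bigr)$. The left-hand side is
\[
\log\lambda+\log|1+1/\zeta|+V\Re\frac1{1+\zeta}\le\log\lambda+\frac{1+V}{|\zeta|}.
\]
The right-hand side is at least $\log(\lambda+\cos\psi)\ge\log\lambda+\frac12\cos\psi\cdot\min(1,1/\lambda)$. So any sufficiently large $V$ will do.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFPU} O.~Arizmendi, K.~Fujie, D.~Perales and Y.~Ueda, \emph{$S$-transform in finite free probability}, arXiv:2408.09337.

\bibitem{AH} O.~Arizmendi and T.~Hasebe, \emph{Classical scale mixtures of Boolean stable laws}, arXiv:1405.2162.

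\bibitem{Fisk} S.~Fisk, \emph{Polynomials, roots, and interlacing}, arXiv:math/0612833.

\bibitem{Hor} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{JKM1} J.~Jalowy, Z.~Kabluchko and A.~Marynych, \emph{Zeros and exponential profiles of polynomials I: Limit distributions, finite free convolutions and repeated differentiation}, arXiv:2504.11593.

\bibitem{JKM2} J.~Jalowy, Z.~Kabluchko and A.~Marynych, \emph{Zeros and exponential profiles of polynomials II: Examples}, arXiv:2509.11248.

\bibitem{KM} Z.~Kabluchko and A.~Marynych, \emph{Real-rootedness of $\sum_{k=0}^n\binom nk^\gamma z^k$ and $\sum_{k=0}^\infty z^k/(k!)^\gamma$}, arXiv:2611.40129.

\bibitem{Lin} E.~Lindel\"of, \emph{Le calcul des r\'esidus et ses applications \`a la th\'eorie des fonctions}, Gauthier-Villars, 1905.

\bibitem{Malo} E.~Mal\'o, \emph{Note sur les \'equations alg\'ebriques dont toutes les racines sont r\'eelles}, J. Math. Sp\'ec. (4) \textbf{4} (1895), 7--10.

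\bibitem{MM} K.~T.-R.~McLaughlin and P.~D.~Miller, \emph{The $\bar\partial$ steepest descent method and the asymptotic behavior of polynomials orthogonal on the unit circle with fixed and exponentially varying nonanalytic weights}, Int. Math. Res. Pap. (2006), Art. ID 48673.

\bibitem{VFO} W.~Van Assche, G.~Fano and F.~Ortolani, \emph{Asymptotic behaviour of the coefficients of some sequences of polynomials}, SIAM J. Math. Anal. \textbf{18} (1987), 1597--1615.

\bibitem{WZ} Y.~Wang and B.~Zhang, \emph{Hadamard powers of polynomials with only real zeros}, Linear Algebra Appl. \textbf{439} (2013), 3173--3176.

\end{thebibliography}

\end{document}
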